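# Cheat-Sensitive Covert Quantum Key Distribution over Lossless Bosonic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covert quantum key distribution is impossible when the adversary directly receives the output of a transmitter that idles in the vacuum. We ask whether this remains true if covertness, like secrecy, is required only when the protocol does not abort. We answer the question for one block of $n\to\infty$ lossless bosonic modes, with a pre-shared seed and no trusted noise. An adversary who can store the whole block detects every long key without being noticed. An adversary who can delay the light by only $o(n)$ modes cannot. For the best protocol, her probability of detecting the transmission without causing an abort, at false-alarm probability $\alpha$, tends to $(1+\sqrt\alpha)^2/4$. More generally, we limit this probability to $(1-\kappa+\kappa\sqrt\alpha)^2$ with $0<\kappa<1/2$. The largest net key from $\bar N$ photons on average, $1\ll\bar N\ll n$, is then asymptotically $\frac{1-2\kappa}{1-\kappa}\bar N\log(n/\bar N)$ bits. Our protocol tolerates an adversary with unlimited quantum memory, while the matching attack uses one qubit. Against collective attacks, $\kappa=1$ is achievable at no cost in throughput. We also show that a fixed loss, trusted or not, reduces the key to $O(\sqrt n\log n)$ bits or less against zero-delay attacks when the energy per mode is bounded.

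## I. Introduction

Quantum key distribution (QKD) does not prevent an adversary (Eve) from reading the signals that Alice sends to Bob. It guarantees that Alice and Bob abort if she does [1]. Covert communication, whose goal is to hide the existence of a transmission, is usually held to a different standard: Eve must remain ignorant whether or not she is noticed. This requires noise in her observations and typically limits the throughput to $O(\sqrt n)$ bits in $n$ channel uses [2–4]. The same standard is used for covert QKD [5–8] and for the covert transmission of qubits and entanglement [9, 10].

Tahmasbi and Bloch [8] showed that, under this standard, no key can be generated when Eve controls the entire channel. They therefore placed a trusted noisy channel, the *probe*, between Alice and Eve. The attack behind their no-go result, however, is to intercept all the light and look for photons, which Bob would notice. It is thus natural to ask: *without a probe, can Eve learn that a key is being distributed and remain unnoticed?* Borrowing a term from bit commitment [11], we call a protocol that limits her ability to do so *cheat-sensitive*.

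The closest earlier work is that of Steinwandt, Janzing, and Beth [12], who proposed using interference to reveal a persistent traffic analysis. In their scheme Bob reflects wave packets back to Alice over a perfect channel. Their argument is qualitative, and they expressly leave aside the trade-off between information and disturbance. We know of no quantitative guarantee or converse for this problem.

We determine the trade-off in the model of [8] with a lossless honest channel and no probe. It depends on how long Eve can hold the light. If she can store the whole block, the no-go result survives. If her delay is a vanishing fraction of the block, there is a protocol that is covert in the sense of [8] under every such attack that rarely causes an abort. The protection has an exact limit. Against any protocol that produces a long key, Eve can detect the transmission with probability approaching $1/4$, with no false alarm and no abort. Our protocol attains this limit. When the mean photon number is large but sublinear in $n$, it also attains the optimal key length at every weaker level of protection. Against collective attacks the constant $1/4$ is replaced by $0$, so coherent attacks are strictly stronger for this notion of covertness.

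The attack is a version of the Elitzur–Vaidman bomb test [13], in which the transmission plays the role of the bomb. The protocol repeats a pulse-position modulation (PPM) symbol in a burst whose length is in a geometric superposition. Timing constraints have been used for secrecy by Goldenberg and Vaidman [14], and causality is known to forbid certain ideal measurements [15]. We also use the idea that an authentication key can be reused when no tampering is observed [16–18]. The new steps are an energy inequality that controls every causal attack, and the reduction of the converse to the Schwarz lemma for the generating function of the photon number.

Our results concern a single block, and the protocol requires nonclassical states and joint measurements. It tolerates loss only when few photons are sent, and we prove that a restriction of this kind is unavoidable.

## II. Notation

The system $Q$ is one bosonic mode. The Fock states of $Q^n$ are $|x\rangle$ for $x\in\mathbb N^n$, the vacuum is $|0\rangle$, and $\hat N$ is the total photon number. The maximally mixed state of a finite-dimensional system $C$ is $\rho_C^{\rm unif}$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the norm of a vector. Vectors are not assumed to be normalized. A *contraction* is a linear map of operator norm at most one. Logarithms are in base two.

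## III. Cheat-Sensitive Covert QKD Setup

Alice and Bob share a secret seed $R$, uniform on a finite set $\mathcal R$. Alice prepares a state of $AQ^n$ that may depend on $R$, keeps $A$, and sends the $n$ modes in order through a probe $\mathcal E^{\otimes n}$. Eve applies an isometry $U_{Q^n\to Q^nE}$ and forwards $Q^n$ to Bob. In her absence the modes pass through an honest channel $\mathcal N^{\otimes n}$. Unless stated otherwise, $\mathcal E=\mathcal N={\rm id}$.

Alice and Bob then perform local operations and exchange finitely many messages over an authenticated public channel. The transcript $C$ takes values in a finite set. They output $S_A,S_B\in\mathcal S\cup\{\perp\}$, where $\perp$ means abort. We denote by "acc" the event that neither aborts, by $\sigma$ the final state, and by $\sigma^{\rm acc}$ its subnormalized restriction to this event. The *net key length* is
$$L\triangleq\log|\mathcal S|-\log|\mathcal R| .$$

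When no protocol is running, Alice emits the vacuum and the public channel carries uniform noise, as in [8]. Eve then holds $\rho_C^{\rm unif}\otimes\rho_E^0$. An *alarm* is an operator $0\le\Lambda\le\mathbf 1$ on $CE$. We set
$$\alpha\triangleq{\rm tr}\big(\Lambda(\rho_C^{\rm unif}\otimes\rho_E^0)\big),\qquad \beta\triangleq{\rm tr}\big(\Lambda\sigma^{\rm acc}_{CE}\big).$$
Thus $\alpha$ is Eve's false-alarm probability, and $\beta$ is the probability that she detects a transmission *and* the protocol does not abort.

**Definition 1.** A protocol is *$\epsilon$-secure* if $\mathbb P({\rm acc})\ge1-\epsilon$ over the honest channel and, for every attack,
$$\mathbb P({\rm acc},S_A\ne S_B)\le\epsilon,\qquad \big\|\sigma^{\rm acc}_{S_ACE}-\rho^{\rm unif}_{S_A}\otimes\sigma^{\rm acc}_{CE}\big\|_1\le\epsilon .$$
It is an *$(\epsilon,\kappa)$ protocol* against a class of attacks if, in addition, every attack in the class and every alarm satisfy
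$$\sqrt\beta\le1-\kappa+\kappa\sqrt\alpha+\epsilon. \tag{1}$$

The *sensitivity* $\kappa\in[0,1]$ interpolates between no requirement ($\kappa=0$) and the ideal requirement $\beta\lesssim\alpha$ ($\kappa=1$). Covertness in the sense of [8] implies the latter. The form of (1) is suggested by the problem itself: we shall see that $\kappa=1/2$ gives the optimal bound on $\beta$ against causal attacks at every value of $\alpha$.

Secrecy is always required against all attacks. For (1) we consider three nested classes.

1. *Collective attacks:* $U=U_1\otimes\cdots\otimes U_n$. The alarm may act jointly on all of Eve's systems.
2. *Causal attacks with delay $\Delta$:* Eve has a quantum memory of arbitrary dimension. At step $t=1,\dots,n+\Delta$ she applies an isometry $W_t$ that takes input mode $t$ into the memory (if $t\le n$) and emits output mode $t-\Delta$ (if $t>\Delta$). This models a receiver who only accepts light that arrives on time.
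3. *Unrestricted attacks:* $U$ is arbitrary.

Fix photon budgets $\bar N_n\to\infty$ with $\bar N_n=o(n)$, and delays $0\le\Delta_n=o(n)$. The *efficiency* $\eta(\kappa)$ against a class is the supremum of
$$\liminf_{n\to\infty}\frac{L_n}{\bar N_n\log(n/\bar N_n)}$$
over all sequences of $(\epsilon_n,\kappa)$ protocols in which $\epsilon_n\to0$ and Alice emits at most $\bar N_n$ photons on average.

**Theorem 1.** *Let $\mathcal E=\mathcal N={\rm id}$ and $\kappa\in(0,1]$.*

*(a) Against collective attacks, $\eta(\kappa)=1$.*

*(b) Against causal attacks with delay $\Delta_n$,*
$$\eta(\kappa)=\frac{1-2\kappa}{1-\kappa}\qquad\text{for }\kappa\le\tfrac12 .$$
*At $\kappa=1/2$, every net length $o(\bar N_n\log(n/\bar N_n))$ is achievable. For $\kappa>1/2$, $\limsup L_n\le-\log(2\kappa-1)$.*

*(c) Against unrestricted attacks, $\limsup L_n\le-\log\kappa$.*

Achievability is proved in Section VI and the converses in Appendix B.

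## IV. Role of Delay and of the Probe

All our converses start from the fact that a long key requires many photons with high probability, and not only on average.

**Lemma 1.** *Consider an $\epsilon$-secure protocol of net length $L$, with any probe and any honest channel. Let $\Pi$ be a projector of rank $d$ on $Q^n$, and let $w$ be its expectation in the state emitted by Alice, averaged over the seed. Then*
$$\sqrt w\le\sqrt{d\,2^{-L}}+2\sqrt\epsilon .$$

*Proof.* See Appendix A.

**Remark 1.** If the emitted state is within $\mu$ of the vacuum in trace norm, the case $d=1$ gives $2^{-L/2}\ge\sqrt{1-\mu/2}-2\sqrt\epsilon$. This is a version of [8, Theorem 1] that accounts for the seed and does not depend on the length of the public discussion.

**Theorem 2.** *Let $\mathcal E=\mathcal N={\rm id}$. Consider an $\epsilon$-secure protocol of net length $L$, and let $w_0\triangleq(2^{-L/2}+2\sqrt\epsilon)^2$.*

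*(a) Some unrestricted attack has $\alpha=0$ and $\sqrt\beta\ge1-w_0-\sqrt\epsilon$.*

*(b) For every $\alpha\in[0,1]$, some causal attack with zero delay and one qubit of memory has false-alarm probability $\alpha$ and*
$$\sqrt\beta\ge\frac{1+\sqrt\alpha}2-\frac{w_0}2-\sqrt\epsilon .$$

*Proof.* See Appendix B.

One might hope to combine cheat sensitivity with the noise of a probe and obtain a linear key. The next result rules this out for the probe used in [8].

**Theorem 3.** *Fix $\kappa>0$ and consider $(\epsilon_n,\kappa)$ protocols with $\epsilon_n\to0$.*

*(a) Let the probe be a beam splitter of transmissivity $\tau_E\in(0,1)$ whose environment is thermal with mean photon number $\bar n_E\ge0$, and let $\mathcal N$ be arbitrary. If Alice emits $O(n)$ photons on average and (1) holds for zero-delay attacks, then $L_n\le O(\sqrt n\log n)$.*

*(b) Let $\mathcal E={\rm id}$ and let $\mathcal N$ be a pure-loss channel of transmissivity $\tau_N<1$. If (1) holds for collective attacks, then $L_n\le O(\log n)$.*

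*Proof.* See Appendix C.

A noisy probe therefore has two opposite effects. It hides weak transmissions, but it also destroys the coherence that would expose an observer of strong ones.

## V. Protocol Description

We first explain why causality helps. Suppose that Alice superposes three signals, which occupy the first half of the block, the second half, and both halves. To leave the superposition intact, Eve must end in the same state in all three cases. The last two signals agree on the second half, and Eve's evolution is isometric. Her memory at the midpoint must therefore be the same whether or not the first half was occupied. The first signal then leaves her in the same state as the vacuum does, and she learns nothing. Our protocol is an optimized form of this construction.

The parameters are integers $T,m,k\ge1$ and $\Delta\ge0$ with $T(m+\Delta)\le n$, a number $q\in[0,1)$, a power of two $D$ with $2\le D\le\binom mk$, and an integer $1\le M\le D$.

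The block contains $T$ consecutive sub-blocks. Each consists of a *frame* of $m$ modes followed by $\Delta$ guard modes. Guard modes and leftover modes are always empty. We label $D$ distinct $k$-subsets of a frame by the elements $u$ of the field $\mathbb F_D$. The PPM symbol $u$ places one photon in each mode of the corresponding subset.

For $1\le i\le j\le T$, the *burst* $x=(u,i,j)$ is the Fock state in which frames $i,\dots,j$ carry the symbol $u$ and all other frames are empty. It has weight $p(x)\triangleq\mu(i,j)/D$, where, with $0^0=1$,
$$\mu(i,j)\triangleq\frac{(1-q)q^{j-i}}{TZ},\qquad Z\triangleq\frac1T\sum_{j=1}^T(1-q^j)\ge1-\frac q{(1-q)T}. \tag{2}$$

The seed has three independent uniform parts: the index $f$ of a function in a four-wise independent family from bursts to $\{0,1\}$, an element $r\in\mathbb F_D\setminus\{0\}$, and one bit used as a one-time pad. Fix $\mathcal M\subseteq\mathbb F_D$ of size $M$, and let ${\rm Tr}:\mathbb F_D\to\mathbb F_2$ be the field trace. For each $(f,r)$, the vectors
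$$|\psi_{f,r,s}\rangle\triangleq\sum_{x=(u,i,j)}\sqrt{p(x)}\,(-1)^{f(x)+{\rm Tr}(rsu)}|x\rangle,\qquad s\in\mathcal M,$$
are orthonormal. The protocol runs as follows.

1. Alice draws $s\in\mathcal M$ uniformly and sends $|\psi_{f,r,s}\rangle$.
2. Bob measures the projectors onto $|\psi_{f,r,s'}\rangle$, $s'\in\mathcal M$, and their complement. He aborts on the complement.
3. Bob announces whether he aborted, encrypted with the pad. If he did not, the outputs are $S_A=(f,r,s)$ and $S_B=(f,r,s')$. Otherwise both abort.

Only the pad is consumed in an accepted run, so $L=\log M-1$. The public bit is uniform and independent of $S_A$, $S_B$ and $E$. Over the identity channel the protocol never aborts.

The burst length $\ell=j-i+1$ has probability proportional to $(T-\ell+1)_+\,q^{\ell-1}$. This is a geometric law reweighted by a nonincreasing function, so its mean is at most $1/(1-q)$. Alice therefore emits at most $k/(1-q)$ photons on average.

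## VI. Protocol Analysis

For an attack $U$, define the following vectors of $\mathcal H_E$:
$$U_{x'x}\triangleq(\langle x'|\otimes\mathbf 1_E)U|x\rangle,\qquad \bar v_u\triangleq\sum_{i\le j}\mu(i,j)\,U_{(u,i,j)(u,i,j)},\qquad \bar v\triangleq\frac1D\sum_u\bar v_u,\qquad v_0\triangleq U_{00}.$$
We have $\sum_{x'}\|U_{x'x}\|^2\le1$ for every $x$, and $\rho_E^0\ge|v_0\rangle\langle v_0|$.

### A. Security

In an accepted run Eve essentially holds $\bar v$, which depends on neither the seed nor the message.

**Theorem 4.** *Let $\zeta\triangleq3M/D+\sqrt{8/D}$. For every attack, $\mathbb P({\rm acc},S_A\ne S_B)\le3M/D$ and*
$$\big\|\sigma^{\rm acc}_{S_ACE}-\rho^{\rm unif}_{S_A}\otimes\rho^{\rm unif}_C\otimes|\bar v\rangle\langle\bar v|\big\|_1\le\zeta. \tag{3}$$
*In particular, the protocol is $2\zeta$-secure.*

*Proof.* Given $(f,r,s)$ and Bob's outcome $s'$, Eve's unnormalized state is the vector $v=(\langle\psi_{f,r,s'}|\otimes\mathbf 1)U|\psi_{f,r,s}\rangle$. Separating the terms $x=x'$ gives $v=\hat v(r(s+s'))+o$, where
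$$\hat v(\xi)\triangleq\frac1D\sum_u(-1)^{{\rm Tr}(\xi u)}\bar v_u,\qquad o\triangleq\sum_{x\ne x'}\pm(-1)^{f(x)+f(x')}\sqrt{p(x)p(x')}\,U_{x'x},$$
and the signs $\pm$ do not depend on $f$. By four-wise independence, the variables $(-1)^{f(x)+f(x')}$, indexed by unordered pairs, are orthonormal with mean zero. Hence $\mathbb E_f\,o=0$ and, since $p(x')\le1/D$,
$$\mathbb E_f\|o\|^2\le2\sum_{x\ne x'}p(x)p(x')\|U_{x'x}\|^2\le\frac2D .$$

If $s'\ne s$, then $r(s+s')$ is uniform on $\mathbb F_D\setminus\{0\}$. Parseval's identity gives $\sum_\xi\|\hat v(\xi)\|^2\le1$, so $\mathbb E_{f,r}\|v\|^2\le\frac1{D-1}+\frac2D$. The $M-1$ wrong outcomes therefore have total probability at most $3M/D$.

If $s'=s$, then $v=\bar v+o$. Both $v$ and $\bar v$ have norm at most one, so
$$\mathbb E_f\big\||v\rangle\langle v|-|\bar v\rangle\langle\bar v|\big\|_1\le2\,\mathbb E_f\|o\|\le\sqrt{8/D}.$$
Adding the two contributions proves (3). Secrecy follows from (3), its marginal on $CE$, and the triangle inequality. ∎

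### B. Covertness

**Theorem 5.** *Let $\kappa\triangleq q/(1+q)$ and $\delta\triangleq\frac1{(1-q)T}$.*

*(a) Every causal attack with delay $\Delta$ and every alarm satisfy*
$$\beta\le(1-\kappa+\kappa\sqrt\alpha+\delta)^2+\zeta. \tag{4}$$
*If $q>0$ and $\pi\triangleq\mathbb P({\rm abort})+\zeta$, the same attacks satisfy*
$$\big\|\sigma_{CE}-\rho_C^{\rm unif}\otimes\rho_E^0\big\|_1\le2\pi+\sqrt{8(\pi+\delta)/\kappa}. \tag{5}$$

*(b) If $q=0$, every collective attack and every alarm satisfy $\beta\le(\sqrt\alpha+2/\sqrt T)^2+\zeta$.*

**Remark 2.** The left-hand side of (5) is the covertness metric of [8]. Without any probe, it is small for every causal attack that is unlikely to cause an abort.

The proof rests on two estimates of the position of $\bar v$ relative to $v_0$.

**Lemma 2.** *For every causal attack with delay $\Delta$, $\|\bar v-\kappa v_0\|\le1-\kappa+\delta$.*

*Proof.* Let $e_0$ be the initial unit vector of Eve's memory. The vector $U_{xx}$ is obtained by applying to $e_0$, in order, the contractions $\langle x_{t-\Delta}|W_t|x_t\rangle$. Group these by the sub-block containing $t$, and attach the leftover steps to the last group. Because the guard modes are empty, the $j$th group depends on $x$ only through the content of frame $j$.

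Fix $u$. Denote the $j$th group by $A_j$ if the frame is empty and by $B_j$ if it carries $u$. Let $e_j\triangleq A_j\cdots A_1e_0$, so that $\|e_j\|\le1$ and $e_T=v_0$. For $x=(u,i,j)$,
$$U_{xx}=A_T\cdots A_{j+1}\,B_j\cdots B_i\,e_{i-1}.$$
Define $y_j\triangleq\sum_{i=1}^j(1-q)q^{j-i}B_j\cdots B_i\,e_{i-1}$. Then
$$Z\bar v_u-\kappa v_0=\frac1T\sum_{j=1}^TA_T\cdots A_{j+1}(y_j-\kappa e_j). \tag{6}$$
Moreover $\|y_1\|\le1-q$, and for $j<T$,
$$y_{j+1}=B_{j+1}\big(qy_j+(1-q)e_j\big). \tag{7}$$

Since $\kappa=q/(1+q)$, expanding the squares shows that any two vectors satisfy
$$\|y\|^2-\|qy+(1-q)e\|^2=(1-q^2)\big(\|y-\kappa e\|^2-(1-\kappa)^2\|e\|^2\big).$$
Set $y_{T+1}\triangleq0$. As $B_{j+1}$ is a contraction, this identity and (7) give, for $1\le j\le T$,
$$(1-q^2)\big(\|y_j-\kappa e_j\|^2-(1-\kappa)^2\big)\le\|y_j\|^2-\|y_{j+1}\|^2 .$$
The right-hand sides sum to $\|y_1\|^2\le(1-q)^2\le1-q^2$. Therefore
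$$\frac1T\sum_{j=1}^T\|y_j-\kappa e_j\|^2\le(1-\kappa)^2+\frac1T\le\Big(1-\kappa+\frac1T\Big)^2,$$
where the last step uses $\kappa\le1/2$. By (6) and the Cauchy–Schwarz inequality, $\|Z\bar v_u-\kappa v_0\|\le1-\kappa+1/T$. By (2), $\|\bar v_u-Z\bar v_u\|\le q/((1-q)T)$. Adding these bounds and averaging over $u$ proves the lemma. ∎

**Lemma 3.** *If $q=0$, then for every collective attack there is $\gamma\in\mathbb C$ with $|\gamma|\le1$ and $\|\bar v-\gamma v_0\|\le2/\sqrt T$.*

*Proof.* Eve's space factors over the sub-blocks, with leftover modes attached to the last one. Since every burst occupies a single frame,
$$v_0=\bigotimes_l\phi_l,\qquad \bar v=\frac1T\sum_j\chi_j\otimes\bigotimes_{l\ne j}\phi_l$$
for some vectors $\phi_l,\chi_l$ of norm at most one. Write $\phi_l=\lambda_l\hat\phi_l$ with $\hat\phi_l$ a unit vector and $\lambda_l\in[0,1]$. Write $\chi_j=\gamma_j\hat\phi_j+\chi_j^\perp$ with $\chi_j^\perp\perp\hat\phi_j$, and let $\gamma\triangleq\frac1T\sum_j\gamma_j$.

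The $T$ terms containing some $\chi_j^\perp$ are mutually orthogonal, so their contribution to $\bar v$ has norm at most $1/\sqrt T$. The remaining terms differ from $\gamma v_0$ in norm by at most
$$\frac1T\sum_j(1-\lambda_j)\prod_{l\ne j}\lambda_l\le\frac1T .$$
The last inequality holds because the sum is the probability that exactly one of $T$ independent events, of probabilities $1-\lambda_j$, occurs. ∎

*Proof of Theorem 5.* Let $\bar\Lambda\triangleq{\rm tr}_C(\Lambda(\rho_C^{\rm unif}\otimes\mathbf 1))$. Then $\|\bar\Lambda^{1/2}v_0\|^2\le\alpha$, and (3) gives $\beta\le\|\bar\Lambda^{1/2}\bar v\|^2+\zeta$. For every $\gamma\in\mathbb C$,
$$\|\bar\Lambda^{1/2}\bar v\|\le|\gamma|\sqrt\alpha+\|\bar v-\gamma v_0\| .$$
Lemma 2 now gives (4), and Lemma 3 gives (b).

To prove (5) we may assume $\pi<1$. By (3), $\|\bar v\|\ge\|\bar v\|^2\ge1-\pi$, and the unit vector $\phi\triangleq\bar v/\|\bar v\|$ satisfies
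$$\big\|\sigma_{CE}-\rho_C^{\rm unif}\otimes|\phi\rangle\langle\phi|\big\|_1\le\mathbb P({\rm abort})+\zeta+1-\|\bar v\|^2\le2\pi .$$
Projecting the vector of Lemma 2 onto $\phi$ gives $\|\bar v\|-\kappa|\langle\phi|v_0\rangle|\le1-\kappa+\delta$. Hence $1-|\langle\phi|v_0\rangle|\le(\pi+\delta)/\kappa$ and $1-\langle\phi|\rho_E^0|\phi\rangle\le2(\pi+\delta)/\kappa$. We conclude with the Fuchs–van de Graaf inequality $\||\phi\rangle\langle\phi|-\rho\|_1\le2\sqrt{1-\langle\phi|\rho|\phi\rangle}$. ∎

### C. Throughput

*Proof of achievability in Theorem 1.* For (b) with $\kappa<1/2$, take $q=\kappa/(1-\kappa)$, so that $1-q=(1-2\kappa)/(1-\kappa)$. For (a), take $q=0$. Let $T\to\infty$ slowly enough that $T(\Delta_n+1)=o(n)$ and $\log T=o(\log(n/\bar N_n))$. Set
$$m=\lfloor n/T\rfloor-\Delta_n,\qquad k=\lfloor(1-q)\bar N_n\rfloor,\qquad M=\lfloor D/\log D\rfloor,$$
where $D$ is the largest power of two not exceeding $\binom mk$. The photon budget is respected, and
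$$\log D\ge k\log(m/k)-1\ge(1-q-o(1))\,\bar N_n\log(n/\bar N_n).$$
Thus $\zeta\to0$, $\delta\to0$ and $L_n=(1-o(1))\log D$. Theorems 4 and 5 give the claimed efficiencies.

An $(\epsilon,\kappa')$ protocol with $\kappa'<1/2$ is also an $(\epsilon+1/2-\kappa',1/2)$ protocol. Each such $\kappa'$ has positive efficiency. Letting $\kappa'\to1/2$ sufficiently slowly therefore exceeds any prescribed length $o(\bar N_n\log(n/\bar N_n))$ at $\kappa=1/2$. ∎

**Remark 3.** Fix $\epsilon>0$ and a budget of $cn$ photons, $c>0$. Choose $q$ close to one and then $T$ large, both independent of $n$, and take $k=\lfloor\min\{(1-q)cn,m/2\}\rfloor$. The same construction gives $(\epsilon,1/2)$ protocols against delay $o(n)$ with $L_n=\Omega(n)$.

### D. Example

Take $q=1/2$, $k=1$, $T=2^{10}$, $m=\Delta=D=2^{30}$ and $M=2^{18}$. Alice sends at most two photons on average and gains $17$ bits of key, with $\zeta<10^{-3}$. By (4), a causal adversary with delay $\Delta$ who never raises a false alarm has $\beta<0.45$. In contrast, a signal with a definite nonzero photon number, such as ordinary single-photon PPM, is detected with certainty and without disturbance by the one-qubit attack of Appendix B.

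The security and covertness bounds do not involve the honest channel, which only affects the probability of an abort. Over a pure-loss channel of transmissivity $\tau_N$, the Kraus operator for losing no photon is $\tau_N^{\hat N/2}$. By Jensen's inequality, a protocol with mean photon number $\bar N$ is then accepted with probability at least
$$\langle\psi_{f,r,s}|\tau_N^{\hat N/2}|\psi_{f,r,s}\rangle^2\ge\tau_N^{\bar N}.$$
With $\tau_N=0.99$, the example aborts in at most $2\%$ of honest runs.

## Appendix A: Proof of Lemma 1

We compare the protocol with one that has limited correlations, in the spirit of the converse of Tyagi and Watanabe [19].

Represent the seed by $|\mathcal R|^{-1/2}\sum_r|r\rangle|r\rangle$, which each party measures, and let Alice hold a purification of her preparation. This gives a unit vector $\Psi$ on two systems: Alice's, and the one formed by Bob's copy of the seed and the emitted modes. Absorb the probe and the honest channel into Bob's operations. The rest of the protocol is then a measurement with outcomes $(c,s,s')$ and product elements $X_{c,s}\otimes Y_{c,s'}$.

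Let $\Phi\triangleq\Pi\Psi$. Then $\|\Phi\|^2=\langle\Psi|\Phi\rangle=w$, and $\Phi$ has Schmidt rank at most $d|\mathcal R|$. Let $P$ and $P'$ be the outcome weights for $\Psi$ and $\Phi$. Let $P^*(c,s,s)\triangleq P(c,{\rm acc})/|\mathcal S|$ for $s\in\mathcal S$, and $P^*\triangleq0$ elsewhere. Removing aborts, replacing $S_B$ by $S_A$, and making $S_A$ uniform change $P$ by at most $\epsilon$, $2\epsilon$ and $\epsilon$ in $\ell_1$ norm. Hence $\sum(\sqrt P-\sqrt{P^*})^2\le\|P-P^*\|_1\le4\epsilon$. By the Cauchy–Schwarz inequality,
$$w=\langle\Psi|\Phi\rangle\le\sum\sqrt{PP'}\le\sum\sqrt{P^*P'}+2\sqrt{\epsilon w}. \tag{8}$$

Let $X_c\triangleq\sum_sX_{c,s}$, $Y_c\triangleq\sum_sY_{c,s}$ and $\Phi_c\triangleq(X_c^{1/2}\otimes Y_c^{1/2})\Phi$, so that $\sum_c\|\Phi_c\|^2=w$. Fix $c$. We can write $X_{c,s}=X_c^{1/2}F_s^2X_c^{1/2}$ and $Y_{c,s}=Y_c^{1/2}G_s^2Y_c^{1/2}$, with positive operators satisfying $\sum_sF_s^2\le\mathbf 1$ and $\sum_sG_s^2\le\mathbf 1$. The Schmidt decomposition $\Phi_c=\sum_i\lambda_i\,\phi_i\otimes\chi_i$ has at most $d|\mathcal R|$ terms. Therefore
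$$\sum_{s\in\mathcal S}\sqrt{P'(c,s,s)}=\sum_{s\in\mathcal S}\|(F_s\otimes G_s)\Phi_c\|\le\sum_i\lambda_i\sum_{s\in\mathcal S}\|F_s\phi_i\|\,\|G_s\chi_i\|\le\sum_i\lambda_i\le\sqrt{d|\mathcal R|}\,\|\Phi_c\| .$$
It follows that
$$\sum\sqrt{P^*P'}\le\sqrt{d\,2^{-L}}\sum_c\sqrt{P(c,{\rm acc})}\,\|\Phi_c\|\le\sqrt{d\,2^{-L}w}.$$
Substituting in (8) proves the lemma. ∎

We use the lemma in the following form. Consider $\epsilon_n$-secure protocols with $\epsilon_n\to0$ and $L_n\to\infty$. Let $k_n\ge1$ be the least integer such that $\binom{n+k_n}{k_n}>2^{L_n-\sqrt{L_n}}$. The states with fewer than $k_n$ photons span a space of dimension $\binom{n+k_n-1}{k_n-1}\le2^{L_n-\sqrt{L_n}}$. The emitted state therefore satisfies
$$\mathbb P(\hat N<k_n)\to0,\qquad\text{and}\qquad L_n-\sqrt{L_n}<k_n\log\big(e(1+n/k_n)\big). \tag{9}$$

## Appendix B: Proof of Theorem 2 and of the Converses in Theorem 1

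Let $\Psi$ be as in Appendix A. The generating function
$$g(z)\triangleq\langle\Psi|z^{\hat N}|\Psi\rangle=\sum_{j\ge0}\mathbb P(\hat N=j)\,z^j$$
is analytic in the unit disc and continuous on its closure. By Lemma 1, $g(0)\le w_0$.

Suppose that Eve's alarm ignores $C$ and corresponds to a single Kraus operator $K$ on $Q^n$. Let $\Gamma$ be the measurement operator of the event acc. Robustness gives $\|(\mathbf 1-\Gamma)\Psi\|^2\le\epsilon$, so
$$\sqrt\beta=\|\Gamma^{1/2}K\Psi\|\ge|\langle\Psi|\Gamma K|\Psi\rangle|\ge|\langle\Psi|K|\Psi\rangle|-\sqrt\epsilon. \tag{10}$$

The one-qubit attack has complex parameters $a,b,z$ with $|a|+|b|=1$ and $|z|=1$. Eve prepares $\sqrt{|a|}\,|0\rangle+\sqrt{|b|}\,|1\rangle$. Controlled on $|1\rangle$, she gives each passing photon the phase $z$. At the end she raises the alarm on the outcome $e^{i\arg a}\sqrt{|a|}\,\langle0|+e^{i\arg b}\sqrt{|b|}\,\langle1|$. This attack has zero delay and $K=a+bz^{\hat N}$, so
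$$\sqrt\alpha=|a+b|,\qquad\sqrt\beta\ge|a+b\,g(z)|-\sqrt\epsilon. \tag{11}$$

*Proof of Theorem 2.* For (a), Eve measures $\{|0\rangle\langle0|,\mathbf 1-|0\rangle\langle0|\}$ on the whole block, and we apply (10) to $K=\mathbf 1-|0\rangle\langle0|$. For (b), the average of $g$ over the unit circle is $g(0)$, so some $z$ on the circle has ${\rm Re}\,g(z)\le w_0$. Apply (11) with this $z$, $a=(1+\sqrt\alpha)/2$ and $b=-(1-\sqrt\alpha)/2$. ∎

**Lemma 4.** *If $\epsilon\in(0,1/256]$, every $(\epsilon,\kappa)$ protocol against zero-delay attacks satisfies*
$$|g(z)-\kappa|\le1-\kappa+3\epsilon^{1/4}\qquad\text{for all }|z|\le1 .$$

*Proof.* By the maximum principle we may assume $|z|=1$. Let $t\triangleq\epsilon^{1/4}\le1/4$ and $a\triangleq1-t$. Choose $b$ with $|b|=t$ and $b(g(z)-\kappa)=t|g(z)-\kappa|$. Since ${\rm Re}(a+b)\ge1/2$ and $|{\rm Im}(a+b)|\le t$, we have $|a+b|\le{\rm Re}(a+b)+t^2$. Combining (1) and (11) gives
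$$(1-t)(1-\kappa)+t|g(z)-\kappa|={\rm Re}\big(a+b\,g(z)\big)-\kappa\,{\rm Re}(a+b)\le1-\kappa+t^2+2\sqrt\epsilon .$$
Rearranging and dividing by $t$ proves the lemma. ∎

*Proof of the converses in Theorem 1.* In (c), the attack of Theorem 2(a) and (1) give $g(0)\ge\kappa-o(1)$. In (b) with $\kappa>1/2$, Lemma 4 at $z=0$ gives $g(0)\ge2\kappa-1-o(1)$. Both bounds on $L_n$ then follow from $g(0)\le w_0$.

For the bounds on $\eta$ we may assume $L_n\to\infty$ and use $k_n$ from (9). The function $k\mapsto k\log(e(1+n/k))$ is increasing and $n/\bar N_n\to\infty$. Hence $\limsup k_n/\bar N_n\le c$ implies that the efficiency is at most $c$. Since $\bar N_n\ge k_n\mathbb P(\hat N\ge k_n)$, this holds with $c=1$, which proves (a).

Now let $\kappa<1/2$ in (b), and let $h(z)\triangleq\sum_{j\ge k_n}\mathbb P(\hat N=j)z^j$. By Lemma 4 and (9), $|h-\kappa|\le\varrho_n$ on the disc for some $\varrho_n\to1-\kappa$. For large $n$ we have $\varrho_n>\kappa$. Composing $(h-\kappa)/\varrho_n$ with the automorphism of the disc that sends $-\kappa/\varrho_n$ to $0$ shows that
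$$\frac{\varrho_nh(z)}{\varrho_n^2-\kappa^2+\kappa h(z)}$$
is analytic and bounded by one. It has a zero of order at least $k_n$ at the origin, so the Schwarz lemma bounds its modulus by $|z|^{k_n}$. Fix $y\in(0,1)$ and take $z=y^{1/k_n}$, where $h(z)\ge0$. We obtain
$$y^{\bar N_n/k_n}-o(1)\le h(z)\le\frac{(\varrho_n^2-\kappa^2)\,y}{\varrho_n-\kappa y},$$
where the first inequality follows from (9) and Jensen's inequality $g(z)\ge z^{\bar N_n}$.

Let $\lambda\triangleq\liminf\bar N_n/k_n$. If $\lambda=\infty$ there is nothing to prove. Otherwise, passing to a subsequence gives
$$y^\lambda\le\frac{(1-2\kappa)\,y}{1-\kappa-\kappa y}\qquad\text{for all }y\in(0,1).$$
Both sides equal one at $y=1$. Comparing their derivatives there yields $\lambda\ge(1-\kappa)/(1-2\kappa)$, so $\eta(\kappa)\le(1-2\kappa)/(1-\kappa)$. The case $\kappa=1/2$ follows because $\eta$ is nonincreasing. ∎

The right-hand side of the last display is the generating function of the geometric law with $q=\kappa/(1-\kappa)$. This explains the choice of burst lengths in (2).

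## Appendix C: Proof of Theorem 3

By (9), $k_n\ge(L_n-\sqrt{L_n})/\log(e(n+1))$ whenever $L_n\to\infty$. In each part we suppose that the bound on $L_n$ fails and pass to a subsequence. We then construct attacks with $\alpha\to0$ and $\beta\to1$, which contradicts (1).

*Part (a).* Along the subsequence $k_n/\sqrt n\to\infty$. Eve measures the total photon number with added noise, a standard way to make a measurement gentle [20]. She holds a pointer in a minimum-uncertainty Gaussian state, centered at zero, with position variance $V\triangleq k_n\sqrt n$. She shifts the pointer by the photon number of each passing mode and forwards the mode through $\mathcal N$. This attack has zero delay. With $\nu\triangleq(1-\tau_E)\bar n_E$, she raises the alarm if the final position exceeds $n\nu+\tau_Ek_n/2$.

The probe is phase covariant, so the statistics of the pointer depend only on the diagonal of the emitted state in the Fock basis. For a Fock state with $j$ photons in total, the position has mean $n\nu+\tau_Ej$ and variance
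$$n\nu(\nu+1)+\tau_E(1-\tau_E+2\nu)\,j+V .$$
Since $n+V=o(k_n^2)$, Chebyshev's inequality shows that the alarm probability tends to zero for $j=0$, and to one uniformly in $j\ge k_n$. By (9), $\alpha\to0$ and a transmission raises the alarm with probability tending to one.

It remains to bound the disturbance. Tracing out the pointer in the momentum basis shows that it acts on the light as $e^{i\theta\hat N}$, with $\theta$ Gaussian of mean zero and variance $1/(4V)$. The probe is a pure-loss channel of transmissivity $\tau\triangleq\tau_E/(1+\nu)<1$ followed by a phase-covariant amplifier of gain $1+\nu$ [21]. It therefore suffices to bound the effect of the rotation on the output of the pure-loss channel.

Following [22], we compensate the rotation on the lost modes. Let $\Psi'$ be the pure state after the loss, let $\hat N$ and $\hat N'$ count the transmitted and lost photons, and let $H\triangleq\hat N-\frac\tau{1-\tau}\hat N'$. Once the lost modes are traced out, $e^{i\theta H}$ has the same effect as $e^{i\theta\hat N}$. Given $\hat N+\hat N'=j$, the number $\hat N$ is binomial with parameters $j$ and $\tau$, and $H=(\hat N-\tau j)/(1-\tau)$. Hence
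$$\|e^{i\theta H}\Psi'-\Psi'\|^2\le\theta^2\langle\Psi'|H^2|\Psi'\rangle=\theta^2\,\frac\tau{1-\tau}\,\langle\Psi|\hat N|\Psi\rangle=O(\theta^2n).$$
Averaging over $\theta$, the joint state of Alice and Bob differs from the honest one by $O(\sqrt{n/V})\to0$ in trace norm. The abort probability thus tends to zero, and $\beta\to1$.

*Part (b).* Along the subsequence $k_n\to\infty$. Eve implements $\mathcal N$ with a beam splitter and raises the alarm if she collects any photon. This attack is collective, has $\alpha=0$, and gives Alice and Bob the honest statistics. Therefore
$$\beta\ge1-\epsilon_n-g(\tau_N)\ge1-\epsilon_n-\mathbb P(\hat N<k_n)-\tau_N^{k_n}\to1 .$$
∎
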